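# Separable Convex Systems in Five Variables Can Need Arbitrarily Many Nonlinear Constraints in Every Separable Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable convex programs have good duality properties even when no constraint qualification is satisfied. Suzuki and Kuroiwa obtain exact duality theorems for one separable convex constraint, and pass to finitely many constraints by taking their maximum. However, the maximum need not be separable. This raises the question of how far a separable convex system can be shortened within the separable class.

In this paper, we count the nonlinear constraints in exact separable reformulations, allowing any finite number of auxiliary variables and linear constraints. For every $M\ge2$, we give $M$ separable convex polynomial inequalities in five variables which cannot be replaced by fewer. For a nonempty compact feasible set, we show that $\chi(G)$ constraints suffice, where $\chi(G)$ is the chromatic number of the graph joining constraints that are active at a common feasible point. This yields an exact Lagrange dual with at most $\chi(G)$ multipliers, without qualifications. For every graph without isolated vertices, the bound is attained in five variables by a system with at most two active nonlinear constraints at each point. In contrast, a separable convex polynomial system in four variables, with a compact feasible set and at most $\nu$ active nonlinear constraints at each point, can be reduced to $O(\nu)$ constraints. For convex quadratic systems under the same two restrictions, the corresponding change occurs between three and four variables.

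**Keywords** separable convex programming · Lagrange duality · extended formulation · lower bound · chromatic number

**Mathematics Subject Classification** 90C25 · 90C46 · 52A20 · 05C15

## 1 Introduction

Separability can often take the place of a constraint qualification. In [1], Tseng proves that feasible separable convex programs have no duality gap. Jeyakumar and Li prove dual attainment for separable sublinear programs in [2], and characterize it for separable convex constraints in [3].

In [4], Suzuki and Kuroiwa show that a consistent separable convex inequality always satisfies the closed cone constraint qualification for quasiconvex programming, Q-CCCQ. When the Slater condition fails, they identify the feasible set as a box and obtain an explicit exact dual. In order to cover finite systems, Section 3 of [4] asserts that a maximum of finitely many separable convex functions is separable. This fails for $\max\{x_1,x_2\}$, because a separable function satisfies $g(0,0)+g(1,1)=g(1,0)+g(0,1)$. The conclusion about Q-CCCQ can be recovered from [1], as we recall in Section 2. It remains to ask whether the reduction itself can be repaired, possibly with auxiliary variables, linear side constraints, or a bounded number of separable constraints in place of one.

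This is a question about extended formulations; see [5, 6]. In [7–9], Fawzi, Averkov and Saunderson use neighborliness to show that certain convex cones have no formulation over any finite product of cones of low complexity. Those results concern existence, whereas our sets have formulations and the issue is the number of constraints. In [10], Roshchina and Tunçel bound from below the number of convex quadratic inequalities defining a set without auxiliary variables. Their bound depends on the dimensions of the faces, so it stays bounded in a fixed dimension. We know of no earlier unbounded lower bound, in a fixed dimension, for the number of separable convex constraints when auxiliary variables and linear constraints are free.

In this paper, we study the least number $\operatorname{sc}(A)$ of separable convex constraints needed for a set $A$ in this model. Let $G$ be the graph in which two of the given constraints are adjacent if they are active at a common point of $A$. We prove the following results.

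- If $A$ is nonempty and compact, and is defined by separable convex or convex quadratic inequalities, then $\operatorname{sc}(A)\le\chi(G)$.
- For every graph $G$ without isolated vertices, equality holds for a separable polynomial system in five variables, and for a convex quadratic system in four variables. In both systems, at most two nonlinear constraints are active at any point.
- If $A$ is nonempty and compact, and at most $\nu$ nonlinear constraints are active at each point, then $\operatorname{sc}(A)=O(\nu)$ for separable convex polynomial systems in at most four variables, and for convex quadratic systems in at most three variables.

Section 2 contains definitions and basic tools. Section 3 proves the upper bound and the resulting duality theorem. Section 4 proves the lower bounds and ends with an explicit example. Section 5 treats systems in fewer variables.

## 2 Preliminaries

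All convex functions in this paper are real-valued on the whole space. A convex function $h$ on $\mathbb R^N$ is *separable* if $h(y)=\sum_i h_i(y_i)$. A *ridge sum* is a finite sum of functions $\varphi(\langle w,x\rangle)$ with $\varphi$ convex on $\mathbb R$. Separable convex functions and convex quadratic functions are ridge sums. We consider sets

$$A=\{x\in P: g_j(x)\le0,\ j\in V\},\qquad V=\{1,\dots,M\},\tag{1}$$

where $P\subset\mathbb R^n$ is a polyhedron and each $g_j$ is convex. The constraint $j$ is *active* at $x\in A$ if $g_j(x)=0$. The *activity graph* of (1) has vertex set $V$, and $jk$ is an edge if $j\ne k$ and both are active at some point of $A$. The inequalities defining $P$ are never counted.

**Definition 2.1** A *formulation of $A$ with $m$ constraints* consists of a polyhedron $B\subset\mathbb R^N$, an affine map $\pi:\mathbb R^N\to\mathbb R^n$, and convex functions $h_1,\dots,h_m$ on $\mathbb R^N$ such that

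$$A=\pi(K),\qquad K:=\{y\in B:h_l(y)\le0,\ l=1,\dots,m\}.$$

It is *separable* if every $h_l$ is separable. It satisfies the *Slater condition* if all $h_l$ are negative at some point of $B$. We denote by $\operatorname{sc}(A)$ the least $m$ over all separable formulations of $A$, with $N$ and $B$ unrestricted.

We write $B=\{y:\beta_r(y)\ge0\text{ for all }r\}$ with finitely many affine functions $\beta_r$. We use the following classical result.

**Theorem 2.1** [11, Theorems 28.2 and 28.3] *Assume the Slater condition, and let $y_0$ minimize a convex function $f$ on $K$. Then there exist $\lambda_l,\mu_r\ge0$ such that $\lambda_lh_l(y_0)=0$, $\mu_r\beta_r(y_0)=0$, and*

$$0\in\partial f(y_0)+\sum_l\lambda_l\,\partial h_l(y_0)-\sum_r\mu_r\nabla\beta_r .$$

*In particular, $f(y_0)=\max_{\lambda\in\mathbb R^m_+}\inf_{y\in B}\{f(y)+\sum_l\lambda_lh_l(y)\}$.*

Let $P=\mathbb R^n$ and $A\neq\emptyset$. By [4, Theorem 2.2], Q-CCCQ means that $\inf\{\max_jg_j(x):\langle v,x\rangle\ge t\}>0$ whenever $v\ne0$ and $t>\sup_A\langle v,\cdot\rangle$. For separable $g_j$, the zero duality gap theorem of [1] gives $\lambda\in\mathbb R^M_+$ and $\varepsilon>0$ with $\sum_j\lambda_jg_j(x)\ge\langle v,x\rangle-t+\varepsilon$ for all $x$. Hence Q-CCCQ does hold for finite separable systems. Our lower bounds concern the reduction of the number of constraints.

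A *tangent* of a convex function $h$ is an affine function $T\le h$ which equals $h$ somewhere. We call $\{y:h(y)=T(y)\}$ a *cell* of $h$. A tangent of a separable function is a sum of tangents of its terms, so each of its cells is a product of cells of the terms.

**Lemma 2.1** *Let $h$ be a convex function on $\mathbb R^N$.*

(i) *If $h$ is separable or differentiable, then every convex set on which $h$ is affine meets only finitely many cells of $h$.*

(ii) *If $h$ is separable or real-analytic, then every cell of $h$ is a polyhedron.*

*Proof* (i) Let $h$ be affine on a convex set $S$. If $h$ is differentiable, then every point lies in exactly one cell. The tangent at a point of $S$ agrees with $h$ on $S$, so only one cell meets $S$.

Next let $N=1$. A point $t$ lies in at most three cells, because every slope in the interior of $\partial h(t)$ gives the cell $\{t\}$. At most one cell meets the interior of the interval $S$, and any other cell meeting $S$ contains an endpoint. This proves the case $N=1$.

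If $h$ is separable, then each convex term is affine on $S$, since the sum is. We apply the case $N=1$ to the coordinate projections of $S$.

(ii) In the separable case, a cell is a product of closed intervals. In the analytic case, it contains the line through any two of its points, so it is an affine subspace. □

The next lemma is a simple form of facial reduction [12]. It plays the role of the box description in [4, Lemma 3.1].

**Lemma 2.2** *Consider a formulation of a nonempty set in which each $h_l$ is separable or real-analytic. By deleting some $h_l$ and replacing $B$ with a smaller polyhedron, we obtain a formulation with the same $K$ which satisfies the Slater condition.*

*Proof* If each $h_l$ is negative somewhere on $K$, then an average of such points is a Slater point. Otherwise, some $h_l$ vanishes on $K$. Let $T$ be a tangent of $h_l$ at a relative interior point of $K$, with cell $Z$. The function $h_l-T$ is nonnegative and affine on $K$, and vanishes at that point. Hence $K\subset Z$. We replace $B$ with the polyhedron $B\cap Z\cap\{T\le0\}$, delete $h_l$, and repeat. □

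## 3 A Duality Theorem with Merged Constraints

We first represent a ridge sum as an affine function plus a small separable remainder, which can be set to zero at a small cost. The construction modifies the incremental model of separable programming [13]. It serves as a separable substitute for the smooth maxima used to glue convex functions, as in [14].

**Lemma 3.1** *Let $g$ be a ridge sum, $D\subset\mathbb R^n$ a compact box, and $\eta>0$. Then there exist a polytope $U\subset D\times\mathbb R^p$, an affine function $\ell$, and a separable convex function $\omega\ge0$ on $\mathbb R^p$ such that:*

(i) *$g(x)\le\ell(x,u)+\omega(u)$ and $\omega(u)\le\eta$ for all $(x,u)\in U$;*

(ii) *for each $x\in D$, some $(x,u)\in U$ satisfies $\ell(x,u)+\omega(u)=g(x)$;*

(iii) *for each $x\in D$, some $(x,u)\in U$ satisfies $\omega(u)=0$ and $\ell(x,u)\le g(x)+\eta$.*

*If $g$ is quadratic, then $\omega$ can be chosen quadratic.*

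*Proof* By using separate auxiliary variables for the terms and dividing $\eta$ among them, we may assume that $g(x)=\varphi(t)$ with $t=\langle w,x\rangle$. For quadratic $g$, we take the terms to be quadratic.

Choose $\alpha<\alpha'$ such that $t\in[\alpha,\alpha']$ on $D$. Let $\tau=(\alpha'-\alpha)/q$, $t_r=\alpha+r\tau$, and $s_r\in\partial\varphi(t_r)$ for $r=0,\dots,q$. We take $q$ so large that $(s_q-s_0)\tau\le\eta$. The auxiliary variables are $u=(d_r,v_r)_{r=0}^{q-1}$. Define $U$ by

$$x\in D,\qquad t=\alpha+\sum_rd_r,\qquad0\le v_r\le d_r\le\tau,$$

and put

$$\ell=\varphi(\alpha)+\sum_r\bigl(s_rv_r+s_{r+1}(d_r-v_r)\bigr),\qquad \omega=\sum_r\bigl(\varphi(t_r+v_r)-\varphi(t_r)-s_rv_r\bigr).$$

Then $\omega\ge0$ everywhere, and $\omega\le\sum_r(s_{r+1}-s_r)\tau\le\eta$ on $U$.

Let $\sigma_r=\alpha+d_0+\dots+d_{r-1}$, so that $\sigma_r\le t_r$ on $U$. We have $s_{r+1}(d_r-v_r)\ge\varphi(t_r+d_r)-\varphi(t_r+v_r)$, and the increments of a convex function are nondecreasing. Hence

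$$\ell+\omega\ge\varphi(\alpha)+\sum_r\bigl(\varphi(t_r+d_r)-\varphi(t_r)\bigr)\ge\varphi(\alpha)+\sum_r\bigl(\varphi(\sigma_r+d_r)-\varphi(\sigma_r)\bigr)=\varphi(t).$$

This proves (i).

Given $x\in D$, let $d_r=\min\{\tau,\max\{t-t_r,0\}\}$. For $v=d$, both inequalities are equalities, which proves (ii). For $v=0$, we have $\omega=0$ and

$$\ell\le\varphi(\alpha)+\sum_rs_rd_r+(s_q-s_0)\tau\le\varphi(t)+\eta,$$

which proves (iii). □

**Theorem 3.1** *Let the set $A$ in (1) be nonempty and compact, let each $g_j$ be a ridge sum, and let $G$ be the activity graph. Then $A$ has a separable formulation with $\chi(G)$ constraints in which $B$ is a polytope. If all $g_j$ are quadratic, then all $h_l$ can be chosen quadratic.*

*Proof* Let $c$ be a proper coloring of $G$ with $\chi(G)$ colors. If $j\ne k$ have the same color, then $\min\{g_j,g_k\}<0$ on $A$. By compactness, there exists $\eta>0$ such that $\min\{g_j,g_k\}\le-2\eta$ on $A$ for all such pairs.

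Take a box $D\supset A$, and let $U_j,\ell_j,\omega_j$ be given by Lemma 3.1 for $g_j$. In the variables $y=(x,(u_j)_j,(z_l)_l)$, define $B$ by

$$x\in P,\qquad(x,u_j)\in U_j,\qquad\ell_j(x,u_j)\le z_{c(j)},\qquad-\eta\le z_l\le0,$$

and let

$$\pi(y)=x,\qquad h_l(y)=z_l+\sum_{j:\,c(j)=l}\omega_j(u_j).$$

If $y\in K$, then $g_j(x)\le\ell_j(x,u_j)+\omega_j(u_j)\le h_{c(j)}(y)\le0$ for each $j$. Hence $\pi(K)\subset A$.

Conversely, let $x\in A$ and fix a color $l$. Let $k$ maximize $g_j(x)$ among the indices of color $l$. Choose $u_k$ by Lemma 3.1 (ii), choose the other $u_j$ of this color by Lemma 3.1 (iii), and put $z_l=-\omega_k(u_k)\in[-\eta,0]$. Then $h_l(y)=0$ and $\ell_k(x,u_k)=g_k(x)+z_l\le z_l$. For the other indices of this color,

$$\ell_j(x,u_j)\le g_j(x)+\eta\le-\eta\le z_l.$$

Hence $x\in\pi(K)$. □

Theorem 3.1 gives the following duality theorem, which needs no constraint qualification.

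**Theorem 3.2** *Under the assumptions of Theorem 3.1, there exist $m\le\chi(G)$, a polytope $B$, an affine map $\pi$, and separable convex functions $h_1,\dots,h_m$ such that, for every convex function $f$ on $\mathbb R^n$,*

$$\min_{x\in A}f(x)=\max_{\lambda\in\mathbb R^m_+}\min_{y\in B}\Bigl\{f(\pi(y))+\sum_{l=1}^m\lambda_lh_l(y)\Bigr\}.\tag{2}$$

*Conversely, if a polytope $B$, an affine map $\pi$, and separable convex functions $h_1,\dots,h_m$ satisfy (2) for every linear $f$, then $m\ge\operatorname{sc}(A)$.*

*Proof* The first statement follows from Theorem 3.1, Lemma 2.2 and Theorem 2.1.

For the converse, $B$ is compact, so the minimax theorem [11, Corollary 37.3.2] shows that the right-hand side of (2) equals $\inf_Kf\circ\pi$. The compact convex sets $A$ and $\pi(K)$ therefore have the same support function, and $A=\pi(K)$. □

## 4 Lower Bounds without Qualifications

We say that an affine function $\ell$ *exposes* $F$ if $\ell\ge0$ on $A$ and $F=\{x\in A:\ell(x)=0\}$ is nonempty. Given a formulation, we write $K_F=K\cap\pi^{-1}(F)$. If two faces $F,F'$ meet, then so do $K_F$ and $K_{F'}$.

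The following lemma is a version of the slack factorization of [5, 6].

**Lemma 4.1** *Consider a formulation of $A$ which satisfies the Slater condition, and let $\ell$ expose $F$. Then there exist index sets $J,R$, positive numbers $\lambda_l$ $(l\in J)$ and $\mu_r$ $(r\in R)$, and tangents $T_l$ of $h_l$ $(l\in J)$ such that*

$$\ell\circ\pi=\sum_{l\in J}\lambda_l(h_l-T_l)+\sum_{l\in J}\lambda_l(-h_l)+\sum_{r\in R}\mu_r\beta_r .\tag{3}$$

*Consequently,*

$$K_F=\{y\in K:h_l(y)=T_l(y)=0\ (l\in J),\ \ \beta_r(y)=0\ (r\in R)\}.\tag{4}$$

*Proof* Apply Theorem 2.1 to $f=\ell\circ\pi$ at a point $y_0\in K_F$. Let $J$ and $R$ be the supports of the multipliers, and let $T_l$ be the tangent at $y_0$ given by the subgradient in that theorem. Both sides of (3) are affine, have the same gradient, and vanish at $y_0$. Every term on the right is nonnegative on $K$, which gives (4). □

Our first obstruction uses families of faces with a common parameter.

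**Lemma 4.2** *Let $A$ be a convex set, $G$ a graph on $V$, and $I$ an uncountable set. For $j\in V$ and $a\in I$, let $\ell_{j,a}$ expose a face $F_{j,a}$ of $A$. Assume that:*

(a) *$F_{j,a}\cap F_{k,a}\ne\emptyset$ for every edge $jk$ and every $a\in I$;*

(b) *$\ell_{j,a}$ takes a constant value $D_j(a,b)$ on $F_{j,b}$;*

(c) *for each $a$, the functions $D_j(a,\cdot)$, $j\in V$, are linearly independent on every infinite subset of $I$.*

*Then $\operatorname{sc}(A)\ge\chi(G)$.*

*Proof* Take a separable formulation with $m$ constraints, and write $h_l(y)=\sum_ih_{li}(y_i)$. By Lemma 2.2, we may assume the Slater condition. For each $(j,a)$, fix the data of Lemma 4.1, with index sets $J(j,a)$ and $R(j,a)$. For $l\in J(j,a)$, the corresponding function $h_l-T_l$ has the form $\sum_i\Delta^{j,a}_{li}(y_i)$. Here $\Delta^{j,a}_{li}$ is the difference between $h_{li}$ and one of its tangents, and its zero set $Z^{j,a}_{li}$ is a cell of $h_{li}$.

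Call a cell of a univariate convex function *simple* if it is a single point at which the function is differentiable. A simple cell determines its tangent and meets no other cell. Every other cell is a point of nondifferentiability or a nondegenerate interval, and these intervals have disjoint interiors. Hence there are only countably many non-simple cells.

Define the *type* of $a$ to be the following record: the sets $J(j,a)$ and $R(j,a)$ for all $j$, which of the cells $Z^{j,a}_{li}$ are simple, and the value of each non-simple one. There are countably many types. Hence all elements of some infinite set $I_0\subset I$ have the same type. Write $J_j$ for the common set $J(j,a)$, and fix $a\in I_0$. For $l\in J_j$ and $b\in I_0$, put

$$H_{jl}(b)=\sum_i\Delta^{j,a}_{li}\bigl(z^{j,b}_{li}\bigr),$$

where the sum is over those $i$ for which $Z^{j,b}_{li}=\{z^{j,b}_{li}\}$ is simple.

We evaluate the identity (3) for $(j,a)$ at a point $y\in K_{F_{j,b}}$. Since $a$ and $b$ have the same type, (4) shows that the second and third sums vanish. Moreover, $y_i\in Z^{j,b}_{li}$ for $l\in J_j$. If this cell is not simple, then it equals $Z^{j,a}_{li}$, and $\Delta^{j,a}_{li}(y_i)=0$. Therefore

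$$D_j(a,b)=\sum_{l\in J_j}\lambda_{jl}H_{jl}(b)\qquad(b\in I_0),\tag{5}$$

where $\lambda_{jl}>0$ does not depend on $b$.

Next, let $jk$ be an edge and $l\in J_j\cap J_k$. By (a) and (4), the cells $Z^{j,b}_{li}$ and $Z^{k,b}_{li}$ meet for all $i$ and all $b\in I_0$. If one of them is simple, then they coincide and have the same tangent. This holds in particular for $b=a$. Hence

$$H_{jl}=H_{kl}\quad\text{for every edge }jk\text{ and every }l\in J_j\cap J_k.\tag{6}$$

Form a matrix whose rows are indexed by $V$ and whose columns are indexed by the distinct pairs $(l,H_{jl})$. In row $j$, put $\lambda_{jl}$ in column $(l,H_{jl})$ for each $l\in J_j$, and zero elsewhere. By (5) and (c), the rows are linearly independent. Thus some $M\times M$ minor has a nonzero term in its expansion. This term selects $c(j)\in J_j$ for each $j$ so that the pairs $(c(j),H_{j,c(j)})$ are distinct.

By (6), adjacent vertices have different values of $c$. Hence $c$ is a proper coloring with at most $m$ colors. □

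Our second obstruction needs more intersections, but it also applies to nonseparable constraints.

**Lemma 4.3** *Let $A$ be a convex set and $G$ a graph on $V$. For $j\in V$, let $\mathcal F_j$ be an infinite set of exposed faces of $A$. Assume that, for each edge $jk$, every member of $\mathcal F_j$ meets every member of $\mathcal F_k$. If a formulation of $A$ satisfies the Slater condition and each $h_l$ is separable or differentiable, then $m\ge\chi(G)$.*

*Proof* For each face $F$, fix the data of Lemma 4.1, and let $Z_l(F)$ be the cell of $T_l$ for $l\in J(F)$. By (4), the face $F=\pi(K_F)$ is determined by $J(F)$, $R(F)$ and these cells. Since $\mathcal F_j$ is infinite, there exists an index $l=c(j)$ such that

$$\{Z_l(F):F\in\mathcal F_j,\ l\in J(F)\}\tag{7}$$

is infinite.

Suppose that $c(j)=c(k)=l$ for an edge $jk$. Choose $F'\in\mathcal F_k$ with $l\in J(F')$. The function $h_l$ vanishes on the convex set $K_{F'}$. This set meets $K_F$ for every $F\in\mathcal F_j$, so it meets every cell in (7). This contradicts Lemma 2.1 (i). Hence $c$ is a proper coloring. □

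We now construct the systems, using the squared quadratics familiar from cyclic polytopes [15]. Let $G$ be a graph on $V$ without isolated vertices. For $x\in\mathbb R^4$ and $j\in V$, put

$$p_x(s)=s^4+x_4s^3+x_3s^2+x_2s+x_1,\qquad q_j(x)=\kappa\,p_x'(j)^2-p_x(j),\qquad\kappa=\frac1{32M^2}.$$

Each $q_j$ is a convex quadratic function. For an edge $jk$, define $x^{jk}$ by $p_{x^{jk}}(s)=(s-j)^2(s-k)^2$. For this polynomial $p$ and $r\in V$, we have $p'(r)^2=4(2r-j-k)^2p(r)\le16M^2p(r)$. Hence

$$q_j(x^{jk})=q_k(x^{jk})=0,\qquad q_r(x^{jk})\le-\tfrac12\quad(r\ne j,k).\tag{8}$$

Call $S\subset V$ *forbidden* if it is a nonadjacent pair or a triple. By (8) and convexity, $\sum_{j\in S}q_j\le-\frac12$ on the convex hull of the points $x^{jk}$ for every forbidden $S$. We can therefore choose $\delta>0$ such that

$$\sum_{j\in S}q_j<0\quad\text{on}\quad P_G:=\operatorname{conv}\{x^{jk}:jk\text{ is an edge}\}+[-\delta,\delta]^4\tag{9}$$

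for every forbidden $S$.

**Theorem 4.1** *Let $G$ be a graph on $V$ without isolated vertices. For sufficiently small $\varepsilon>0$, consider the separable convex polynomial system*

$$A=\{(t,x)\in[0,1]\times P_G:\ \varepsilon t^{2j}-p_x(j)\le0,\ j\in V\}\subset\mathbb R^5 .$$

*It has a Slater point, its activity graph is $G$, at most two constraints are active at each point, and*

$$\operatorname{sc}(A)=\chi(G).$$

*In particular, the least number of multipliers in a duality formula (2) for $A$ is $\chi(G)$.*

*Proof* Let $g_j(t,x)=\varepsilon t^{2j}-p_x(j)$. On $[0,1]\times P_G$ we have $g_j\le\varepsilon+q_j$. By (9) and compactness, if $\varepsilon$ is small, then the constraints of a forbidden set are never all active.

For an edge $jk$ and $a\in[0,1]$, add to $p_{x^{jk}}$ the polynomial of degree at most one with values $\varepsilon a^{2j}$ at $j$ and $\varepsilon a^{2k}$ at $k$. The resulting coefficient vector $x$ tends to $x^{jk}$ as $\varepsilon\to0$, uniformly in $a$. Hence, for small $\varepsilon$, the point $(a,x)$ belongs to $A$, and $j$ and $k$ are active there. Thus the activity graph is $G$. The point $(0,x^{jk}+(\delta,0,0,0))$ is a Slater point. By Theorem 3.1, $\operatorname{sc}(A)\le\chi(G)$.

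For $a\in I=(0,1)$, put

$$D_j(a,t)=\varepsilon\bigl(t^{2j}-a^{2j}-2ja^{2j-1}(t-a)\bigr),\qquad\ell_{j,a}(t,x)=D_j(a,t)-g_j(t,x).$$

The function $\ell_{j,a}$ is affine. By the strict convexity of $t^{2j}$, it exposes

$$F_{j,a}=\{(t,x)\in A:t=a,\ g_j(t,x)=0\}.$$

The points constructed above show that these sets are nonempty and satisfy condition (a) of Lemma 4.2. Condition (b) holds by definition. Condition (c) holds because $D_j(a,\cdot)$ is a polynomial of degree exactly $2j$. Hence $\operatorname{sc}(A)\ge\chi(G)$. The last statement follows from Theorem 3.2. □

**Theorem 4.2** *Let $G$ be a graph on $V$ without isolated vertices, and let*

$$A=\{x\in P_G:q_j(x)\le0,\ j\in V\}\subset\mathbb R^4 .$$

*The activity graph is $G$, at most two constraints are active at each point, and $\operatorname{sc}(A)=\chi(G)$. Moreover, a formulation of $A$ has at least $\chi(G)$ constraints in each of the following cases:*

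(i) *each $h_l$ is separable or real-analytic;*

(ii) *each $h_l$ is separable or differentiable, and the Slater condition holds.*

*The bound is attained by separable convex quadratic functions.*

*Proof* The statements on activity follow from (8) and (9), and Theorem 3.1 gives the upper bound.

For an edge $jk$ and $a,b\in\mathbb R$, Hermite interpolation gives a unique $x$ such that

$$p_x'(j)=a,\qquad p_x(j)=\kappa a^2,\qquad p_x'(k)=b,\qquad p_x(k)=\kappa b^2 .$$

It depends continuously on $(a,b)$ and equals $x^{jk}$ at $(0,0)$. By (8), there exists $a_0>0$ such that $x\in A$ for every edge whenever $|a|,|b|\le a_0$.

For $|a|\le a_0$, the affine function $\kappa(p_x'(j)-a)^2-q_j(x)$ exposes

$$F_{j,a}=\{x\in A:p_x'(j)=a,\ q_j(x)=0\}.$$

For fixed $j$, these faces are distinct. For each edge $jk$, the face $F_{j,a}$ meets $F_{k,b}$. Lemma 4.3 proves case (ii), and Lemma 2.2 reduces case (i) to case (ii). □

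*Remark 4.1* Neither hypothesis in (ii) can be omitted. The single constraint $\max_jq_j\le0$ has a Slater point in $P_G$, and the single constraint $\operatorname{dist}(x,A)^2\le0$ is convex and differentiable.

*Remark 4.2* The points $x^{jk}$ and the coefficients of $q_j$ are bounded by a polynomial in $M$, so $\delta$ can be taken as the reciprocal of such a polynomial. The system of Theorem 4.2 can then be written down in polynomial time. Since graph 3-colorability is NP-complete [16], it is NP-hard to decide whether $\operatorname{sc}(A)\le3$ for rational convex quadratic systems in four variables.

For complete graphs, no linear side constraints are needed.

*Example 4.1* Let $M\ge2$, and let $A\subset\mathbb R^5$ be defined by

$$t^{2j}\le M\,(x_1+jx_2+j^2x_3+j^3x_4+j^4),\qquad j=1,\dots,M .$$

We show that $\operatorname{sc}(A)=M$. Put $\varepsilon=1/M$. For $j\ne k$ and $a\in(0,1)$, let $L$ be the affine function on $\mathbb R$ with $L(j)=\varepsilon a^{2j}$ and $L(k)=\varepsilon a^{2k}$. Its slope has absolute value less than $\varepsilon$. Hence, for $r\in V\setminus\{j,k\}$,

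$$(r-j)^2(r-k)^2+L(r)>1-(M-1)\varepsilon=\varepsilon>\varepsilon a^{2r}.$$

Thus the faces $F_{j,a}$, defined as in the proof of Theorem 4.1, meet pairwise for each $a$. Lemma 4.2 for the complete graph gives $\operatorname{sc}(A)\ge M$, and the given system attains this bound.

## 5 Systems in Fewer Variables

In this section, we show that the numbers of variables in Theorems 4.1 and 4.2 cannot be lowered. We use the following assumption:

(H) The set $A$ in (1) is nonempty and compact, and $g_j(x)=\psi_j(W_jx)+\ell_j(x)$ for each $j$. Here $W_j:\mathbb R^n\to\mathbb R^{n_j}$ is linear, $1\le n_j\le n$, $\ell_j$ is affine, and $\psi_j$ is separable with strictly convex terms.

After affine constraints are moved into $P$, convex quadratic functions have this form. So do separable convex polynomials, with each $W_j$ a coordinate projection.

Under (H), we call the nonempty sets

$$L(j,u)=\{x\in A:g_j(x)=0,\ W_jx=u\}$$

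*leaves*. A leaf is compact and convex, and it is a face of $A$. Indeed, if it contains a relative interior point of a segment in $A$, then $g_j$ vanishes on the segment, and $W_j$ is constant there by strict convexity.

Let $X=\{(j,u):L(j,u)\ne\emptyset\}$, a compact subset of the disjoint union of the spaces $\mathbb R^{n_j}$. Two distinct points of $X$ are *adjacent* if their leaves meet; their indices $j$ are then different. A subset of $X$ is *independent* if it contains no adjacent pair. The adjacent pairs form a compact set, so every closed independent set has a closed independent neighborhood in $X$.

We use the shifted cubes known from the Kolmogorov superposition theorem; see [17]. For $\rho>0$, $d\le n$ and $r=0,\dots,n$, let $\mathcal Q_r$ be the family of cubes

$$\rho\bigl((r,\dots,r)+(n+1)z+[0,n]^d\bigr),\qquad z\in\mathbb Z^d .$$

The cubes in one family are disjoint. The $n+1$ families together cover $\mathbb R^d$, because each coordinate of a point excludes at most one $r$.

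Let $Y_1,\dots,Y_c$ be closed independent sets. Select every pair $(j,Q)$ for which $\{j\}\times Q$ meets some $Y_\gamma$, and label the pair with one such $\gamma$. Let $Y'_\gamma$ be the union of the sets $X\cap(\{j\}\times Q)$ with label $\gamma$. For small $\rho$, the sets $Y'_\gamma$ are closed and independent, their union contains every $Y_\gamma$, and each point belongs to at most $n+1$ of them. We call this operation *refinement*.

**Lemma 5.1** *Assume (H). If $X$ is the union of $c$ closed independent sets, then $\operatorname{sc}(A)\le(n+1)c$.*

*Proof* Refine the given sets. For a selected pair $(j,Q)$, keep each term of $\psi_j$ on the corresponding side of $Q$, and continue it outside that interval by tangents at the endpoints. This turns $g_j$ into a ridge sum $g_j^Q\le g_j$. By strict convexity, equality holds exactly when $W_jx\in Q$. Let $A'\supset A$ be the subset of $P$ defined by the finitely many constraints $g_j^Q\le0$.

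Suppose that $x\in A'\setminus A$. Let $z$ be the last point of $A$ on a segment from a point of $A$ to $x$. There exist $j$, a cube $Q$, and points $z_i\to z$ on this segment with $g_j(z_i)>0$ and $W_jz_i\in Q$. Then $g_j(z)=0$ and $W_jz\in Q$, so $(j,Q)$ is selected. Hence $g_j^Q(z_i)>0$, which contradicts the convexity of $A'$. Thus $A'=A$.

If $g_j^Q$ is active at $x\in A$, then $g_j(x)=0$ and $W_jx\in Q$. Color $(j,Q)$ by its label together with the family of $Q$. Two constraints of the same color are never active together: for equal $j$ their cubes are disjoint, and for different $j$ this follows from the independence of $Y'_\gamma$. Theorem 3.1 gives the bound. □

The next lemma is a greedy coloring argument. Related results for continuous multivalued maps are given in [18].

**Lemma 5.2** *Assume (H). If each point of $X$ has at most $\Delta$ neighbors, then $X$ is the union of $c=(n+1)\Delta+1$ closed independent sets.*

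*Proof* By compactness, $X$ is a finite union of closed independent sets $C_1,\dots,C_s$. Suppose that closed independent sets $Y_1,\dots,Y_c$ cover $C_1\cup\dots\cup C_{i-1}$. After refinement, each point lies in at most $n+1$ of them. Hence each $\xi\in C_i$ has no neighbor in some $Y_\gamma$.

The points having a neighbor in $Y_\gamma$ form a compact set, so a closed neighborhood of $\xi$ in $C_i$ contains no such point. Cover $C_i$ by finitely many of these neighborhoods, and add each to its set $Y_\gamma$. The enlarged sets are closed, and they are independent because $C_i$ is. The lemma follows by induction. □

We also need an application of the sampling method of Clarkson and Shor [19].

**Lemma 5.3** *Let finitely many affine functions be nonpositive on a nonempty convex set $D\subset\mathbb R^3$, and let at most $\nu\ge1$ of them vanish at each point of $D$. Join two of them if they have a common zero in $D$. The resulting graph can be colored with $25\nu$ colors.*

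*Proof* We may assume $\nu\ge2$. At most $\nu$ functions vanish on all of $D$, and these receive their own colors. The others are all negative at some point of $D$. After translation and scaling, they have the form $\langle w_j,x\rangle-1$.

Consider $s\ge1$ of these functions, spanning $E$ edges, and fix a common zero in $D$ for each edge. Sample the functions independently with probability $1/\nu$. An edge *survives* if its ends are sampled and no other function vanishing at its fixed zero is sampled. This has probability at least $\nu^{-2}(1-1/\nu)^{\nu-2}>1/(3\nu^2)$.

If $jk$ survives, then $\operatorname{conv}\{w_j,w_k\}$ is a vertex or an edge of the convex hull of the sampled vectors, and $j,k$ are the only sampled indices on this face. A polytope in $\mathbb R^3$ with at most $s'$ vertices has at most $4s'$ vertices and edges in total. Taking expectations gives $E<12\nu s$.

Thus every subgraph has a vertex of degree less than $24\nu$, and $24\nu$ further colors suffice. □

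**Theorem 5.1** *Assume (H), and let at most $\nu\ge1$ constraints be active at each point of $A$.*

(i) *If $n\le3$, then $\operatorname{sc}(A)\le32\nu$.*

(ii) *If $n\le4$ and each $W_j$ is a coordinate projection, then $\operatorname{sc}(A)\le10^4\nu$.*

*Proof* (i) Suppose that the rows of $W_j$ and $\nabla\ell_j$ span a space of dimension at most one. Then $g_j\le0$ restricts one linear form to a closed interval, and we move this constraint into $P$. Every remaining leaf is a point or a segment.

Since leaves are faces, a leaf which meets another leaf $L$ contains an endpoint of $L$. Each endpoint lies on at most $\nu-1$ other leaves. Lemmas 5.1 and 5.2 with $\Delta=2(\nu-1)$ give

$$\operatorname{sc}(A)\le4\bigl(8(\nu-1)+1\bigr)\le32\nu.$$

(ii) For a nonempty set $S\subset\{1,\dots,n\}$, let $V_S$ consist of those $j$ with $W_jx=x_S$. For $u\in\mathbb R^S$, let $G_u$ be the graph on $V_S$ joining the constraints which are active at a common point of $\{x\in A:x_S=u\}$. This slice has dimension at most three, and these constraints are affine on it. By Lemma 5.3, $\chi(G_u)\le25\nu$.

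For each pair $jk$, the set of $u$ for which $jk$ is an edge of $G_u$ is compact. Hence $G_v$ is a subgraph of $G_u$ for all $v$ near $u$. By the Lebesgue number lemma, we can choose $\rho$ so that each cube $Q$ meeting the projection of $A$ on $\mathbb R^S$ has a coloring $c_Q:V_S\to\{1,\dots,25\nu\}$ which is proper for every $G_u$, $u\in Q$. Put

$$Y_{S,r,\gamma}=\{(j,u)\in X:\ j\in V_S,\ u\in Q\text{ for some }Q\in\mathcal Q_r\text{ with }c_Q(j)=\gamma\}.$$

These sets are closed and cover $X$.

If $(j,u)$ and $(k,v)$ are adjacent and $j,k\in V_S$, then $u=v$ and $jk$ is an edge of $G_u$. Since $u$ lies in at most one cube of $\mathcal Q_r$, each $Y_{S,r,\gamma}$ is independent. There are at most $15\cdot5\cdot25\nu$ such sets, so Lemma 5.1 gives $\operatorname{sc}(A)\le9375\nu$. □

## 6 Conclusions

We have examined how far the single-constraint treatment in [4] can be carried over to finite systems by reformulation. By Example 4.1, a separable convex system in five variables may admit no reduction in the number of nonlinear constraints, whatever auxiliary variables and linear constraints are added. For nonempty compact feasible sets, the chromatic number of the activity graph bounds both the number of constraints and the number of multipliers in the exact dual (2). Theorem 4.1 shows that this bound is attained for every graph without isolated vertices.

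Among systems with compact feasible sets and boundedly many active constraints at each point, unbounded values of $\operatorname{sc}(A)$ first occur in five variables for separable convex polynomials, and in four variables for convex quadratic functions. We do not know whether $\operatorname{sc}(A)$ remains bounded in the lower dimensions when the number of active constraints is unrestricted, or when terms that are neither affine nor strictly convex are allowed.
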